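\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{assm}[thm]{Assumption}
\newtheorem{cor}[thm]{Corollary}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\SG}{\mathrm{SG}}
\newcommand{\Sxx}{\Sigma^{xx}}
\newcommand{\Syx}{\Sigma^{yx}}

\title{Why the Depth of the Target Matters:\\ A Short Proof of the Implicit Bias of Deep Linear JEPA}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A self-supervised model can predict a missing view in data space, as a \emph{Masked AutoEncoder} (MAE) does, or in latent space, as a \emph{Joint Embedding Predictive Architecture} (JEPA) does. Littwin et al.\ separated the two approaches for deep linear networks. They reduced training to one ODE per feature and showed that the time needed to learn a feature is far more sensitive to its regression coefficient under JEPA than under MAE. We give a short proof of this result that treats both objectives at once. We take the target from layer $k$ of the encoder, so that MAE and JEPA are the two extreme values of $k$. A classical layerwise substitution then reduces the matrix flow to a scalar equation, and one geometric series solves it. The proof needs no balancedness lemma, singular value decomposition, end-to-end matrix equation or special function. It yields explicit remainders and also covers targets taken from hidden layers.
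\end{abstract}

\section{Introduction}

A self-supervised learner sees one view $x$ of a sample and predicts something about a second view $y$. The features it acquires depend on what it is asked to predict. Two choices are in wide use, and both train an encoder $f$ together with a decoder $g$.

\paragraph{Masked AutoEncoders (MAE)} The target is the second view itself \cite{he}:
\[
\mathcal L_{\rm mae}=\tfrac12\,\E\|g(f(x))-y\|^2 .
\]

\paragraph{Joint Embedding Predictive Architectures (JEPA)} The target is an encoding of the second view \cite{chen,assran}. The stop-gradient operator $\SG$ holds it constant during differentiation:
\[
\mathcal L_{\rm jepa}=\tfrac12\,\E\|g(f(x))-\SG(f(y))\|^2 .
\]

Littwin et al.\ \cite{littwin} compared these objectives when $g$ is linear and $f$ is a linear network of depth $L$. Their main result has two parts. The \emph{ODE equivalence} theorem reduces training to a scalar equation for each feature. The \emph{critical time} theorems expand the time at which a feature is learned in the scale of the initialization. For JEPA the regression coefficient of the feature enters the divergent terms of this expansion, whereas for MAE it enters only a bounded remainder.

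The proof in \cite{littwin} is the only one we know of. It first shows that adjacent layers stay balanced. It then matches their singular value decompositions to obtain an equation for the end-to-end matrix, involving fractional matrix powers, and solves this equation by a separate ansatz for each objective. The two scalar equations are integrated in different variables. The JEPA integral is found by induction on the depth. The MAE integral is a Lerch transcendent, which is then studied at its singular points.

In this work we replace that chain by two short computations. Our contributions are:
\begin{enumerate}
\item We write both objectives, and both of their initialization conditions, in terms of one integer, the depth of the target. The layerwise substitution of Saxe et al.\ \cite{saxe} then proves ODE equivalence directly (Appendix~\ref{app:ode}).
\item We obtain all the critical times from one series, including the shallow MAE case that is solved separately in \cite{littwin} (Appendix~\ref{app:time}).
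\item The same argument shows how sensitivity to the regression coefficient grows as the target moves from the input to the last layer of the encoder.
\end{enumerate}
We use only calculus and the standard existence, uniqueness and continuous dependence theorems for smooth ODEs. A few statements of \cite{littwin} need a qualification to be literally true, most notably a sign in the initialization. We flag each one where it arises and show in Appendix~\ref{app:match} that it is unavoidable.

\section{Preliminaries}

We use the model of \cite{littwin}. The encoder has layers $W^1,\dots,W^L\in\R^{d\times d}$, and the decoder is $W^{L+1}=V\in\R^{d\times d}$. Write $W^{b:a}=W^bW^{b-1}\cdots W^a$, with the empty product equal to $I$. The encoder matrix is $\bar W=W^{L:1}$, and the strength of feature $i$ is $\bar w_i=\|\bar We_i\|$, where $e_i$ is the $i$-th standard basis vector. The data enter through $\Sxx=\E[xx^\top]$ and $\Syx=\E[yx^\top]$. Feature $i$ has variance $\sigma_i^2=\Sxx_{ii}$, covariance $\lambda_i=\Syx_{ii}$ and regression coefficient $\rho_i=\lambda_i/\sigma_i^2$.

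For a \emph{target depth} $k\in\{0,\dots,L\}$, define
\begin{equation}\label{eq:loss}
\mathcal L_k=\tfrac12\,\E\big\|W^{L+1:1}x-\SG(W^{k:1})\,y\big\|^2 .
\end{equation}
Thus $\mathcal L_0=\mathcal L_{\rm mae}$ and $\mathcal L_L=\mathcal L_{\rm jepa}$. By the chain rule, the gradient flow is
\begin{equation}\label{eq:flow}
L\dot W^a=-\nabla_{W^a}\mathcal L_k
=(W^{L+1:a+1})^\top\big(W^{k:1}\Syx-W^{L+1:1}\Sxx\big)(W^{a-1:1})^\top
\end{equation}
for $1\le a\le L+1$. The factor $L$ on the left fixes the unit of time. It is the unit of the theorems in \cite{littwin}, whose proof absorbs this factor into $t$. For the flow with unit rate, divide all times below by $L$.

We abbreviate
\[
N=L+k-1,\qquad q=L+1-k .
\]
Asymptotic notation refers to absolute values as the initialization scale $\epsilon$ tends to $0$, with the depth and the data fixed.

\section{The Role of the Target Depth}

Before giving the formal statements, we explain the result by counting powers. Suppose every layer multiplies a given feature by the same gain $u$. The prediction then has gain $u^{L+1}$ and the target has gain $u^k$. The gradient for any one layer multiplies the error by the gains of the other $L$ layers. We should therefore expect
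\[
L\dot u=u^L\big(\lambda u^k-\sigma^2u^{L+1}\big)=\lambda u^{N+1}\Big(1-\frac{u^q}{\rho}\Big).
\]
Inverting this gives the time spent at each value of the gain:
\[
\frac{\lambda}{L}\,\frac{dt}{du}=\frac{1}{u^{L+k}}+\frac{1}{\rho\,u^{2k-1}}+\cdots .
\]
The regression coefficient first appears in the second term, which is integrable at $u=0$ exactly when $k=0$. So a small $\rho$ costs MAE a bounded delay. With any deeper target, the delay grows without bound as the initialization shrinks.

\section{Dynamical Analysis}

\begin{assm}\label{ass}\leavevmode
\begin{enumerate}
\item The matrices $\Sxx$ and $\Syx$ are diagonal with positive diagonal entries.
\item For $1\le a\le L+1$ we have $W^a(0)=\epsilon^{1/L}U^a$, where $U^a$ is orthogonal and $\epsilon>0$.
\item The orthogonal factors above the target cancel: $U^{L+1}\cdots U^{k+1}=I$.
\end{enumerate}
\end{assm}

The product in item 3 is $U^{L+1}$ for JEPA and $U^{L+1}\cdots U^1$ for MAE. These are the two matrices that \cite{littwin} requires to be diagonal. That wording also admits diagonal entries equal to $-1$, although the ansatz used there has all signs positive. We lose nothing by asking for the identity: given items 1 and 2, the conclusion of the next theorem is false whenever item 3 fails (Appendix~\ref{app:match}).

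\begin{thm}[ODE equivalence]\label{thm:ode}
Under Assumption~\ref{ass}, the flow \eqref{eq:flow} exists for all $t\ge0$, and every feature satisfies
\begin{equation}\label{eq:ode}
\dot{\bar w}_i=\lambda_i\,\bar w_i^{\,2+\frac{k-1}{L}}-\lambda_i\rho_i^{-1}\,\bar w_i^{\,3},\qquad \bar w_i(0)=\epsilon .
\end{equation}
In particular, the first exponent is $3-\frac1L$ for JEPA and $2-\frac1L$ for MAE.
\end{thm}

From now on we fix one feature and omit its index.

\begin{cor}\label{cor:fixed}
The limit $\bar w(\infty)$ equals $\rho^{L/q}$, which is $\rho^L$ for JEPA and $\rho^{L/(L+1)}$ for MAE. Moreover, for fixed $t$ and $\epsilon$, the MAE solution $\bar w(t)$ converges as $L\to\infty$ to the JEPA solution of depth one.
\end{cor}

\subsection{Critical Time Analysis}

Put $r=\rho^{1/q}$ and let $\epsilon<r^L$. As in \cite{littwin}, the \emph{critical time} $t^*$ is defined by $\bar w(t^*)=p\,\bar w(\infty)$. We allow every threshold $p\in(\epsilon/r^L,1)$, and $p$ may depend on $\epsilon$. All trajectories are described by the function
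\begin{equation}\label{eq:F}
F(z)=\sum_{j=0}^\infty\frac{z^{\,jq-N}}{jq-N},\qquad 0<z<1,
\end{equation}
where a term with $jq=N$, if there is one, is read as $\log z$.

\begin{thm}[Dynamics]\label{thm:dyn}
The function $F$ increases strictly from $-\infty$ to $+\infty$, and for all $t\ge0$,
\begin{equation}\label{eq:clock}
t=\frac{L}{\lambda r^N}\Big[F\big(\bar w(t)^{1/L}/r\big)-F\big(\epsilon^{1/L}/r\big)\Big].
\end{equation}
\end{thm}

For $k=L$ and $k=0$ this gives the implicit solutions of \cite{littwin} (Appendix~\ref{app:match}). At the critical time, the first term on the right of \eqref{eq:clock} becomes
\[
C_p=\frac{L}{\lambda r^N}\,F(p^{1/L}),
\]
and this is the only place where the threshold enters. Given $L$ and $k$, it vanishes at exactly one threshold, which we call $p_0$.

\begin{thm}[JEPA and MAE critical times]\label{thm:time}
With $C_p$ computed for the objective in question,
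\begin{align}
t^*_{\rm jepa}&=\frac1\lambda\sum_{n=1}^{2L-1}\frac{L}{n\,\rho^{2L-n-1}\,\epsilon^{n/L}}
+\frac{\log(\rho^L/\epsilon)}{\lambda\rho^{2L-1}}+C_p+O(\epsilon^{1/L}) &&(L\ge1),\label{eq:tj}\\
t^*_{\rm mae}&=\frac{L}{\lambda(L-1)\,\epsilon^{(L-1)/L}}+C_p+O(\epsilon^{2/L}) &&(L>1),\label{eq:tm}\\
t^*_{\rm mae}&=\frac{\log(\sqrt\rho/\epsilon)}{\lambda}+C_p+O(\epsilon^{2}) &&(L=1).\label{eq:tm1}
\end{align}
The $O$ terms do not depend on $p$.
\end{thm}

For fixed $p$, the terms after the sum in \eqref{eq:tj} are $\Theta(\log\epsilon)$. The terms after the first in \eqref{eq:tm} are $O(1)$, and they are $\Theta(1)$ unless $p=p_0$. These are the critical time theorems of \cite{littwin}.

\subsection{Comparing Learning Dynamics}

Consider two features with the same covariance $\lambda$ and with regression coefficients $\rho<\rho'$. Fix $p\in(0,1)$ and put $\Delta_\rho=1/\rho-1/\rho'$. We first recover the comparison made in \cite{littwin}.

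\begin{cor}\label{cor:ratio}
For $L>1$,
\[
\frac{t^*_{\rm jepa}(\rho)}{t^*_{\rm jepa}(\rho')}=1+\frac{2L-1}{2L-2}\,\Delta_\rho\,\epsilon^{1/L}+\Theta(\epsilon^{2/L}),
\qquad
\frac{t^*_{\rm mae}(\rho)}{t^*_{\rm mae}(\rho')}=1+O\big(\epsilon^{(L-1)/L}\big).
\]
The last $O$ is a $\Theta$ if and only if $p\ne p_0$.
\end{cor}

The next statement covers all depths and all targets, including $L=1$, where the coefficient $\frac{2L-1}{2L-2}$ is undefined.

\begin{cor}\label{cor:k}
Under the objective $\mathcal L_k$,
\[
t^*(\rho)-t^*(\rho')=
\begin{cases}
O(1), & k=0,\\[2pt]
(1+o(1))\,\dfrac{\Delta_\rho}{\lambda}\,\log(1/\epsilon), & k=1,\\[8pt]
(1+o(1))\,\dfrac{L\,\Delta_\rho}{\lambda(2k-2)}\,\epsilon^{-(2k-2)/L}, & k\ge2.
\end{cases}
\]
\end{cor}

In terms of the initial gain $\epsilon^{1/L}$ of a single layer, the order of this delay is determined by the depth of the target alone.

\section{Related Work}

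\textbf{Self-supervised learning.} The two objectives idealize masked autoencoding \cite{he} and self-distillation with a stop-gradient \cite{chen,assran}. The idea of passing from one to the other by moving the target through the hidden layers is not ours. Lowe et al.\ \cite{lowe} study it experimentally in vision transformers. Our objective \eqref{eq:loss} is a linear version, which we use to merge two proofs.

\textbf{Theoretical analysis of self-distillation.} The model, the notion of critical time and the results for $k=0$ and $k=L$ are due to Littwin et al.\ \cite{littwin}. Parts of our integration also have precedents there. They use the gain of a single layer as the variable for JEPA, and they mention a finite geometric sum as an alternative to their induction. For MAE they expand a geometric series in another variable, with exponents that are in general fractional. Keeping the single-layer gain throughout makes every exponent an integer and lets one series serve all cases. Earlier, Tian et al.\ \cite{tian} derived a scalar equation for a one-layer encoder with isotropic data and a symmetric predictor. Without weight decay and target averaging, it is our \eqref{eq:u} with $L=k=1$. Arbel et al.\ \cite{arbel} classify the equilibria of a different flow, with nonlinear encoders and an optimal regularized linear predictor.

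\textbf{Learning dynamics in linear networks.} The substitution in Appendix~\ref{app:ode} comes from Saxe et al.\ \cite[Section~2]{saxe}, who apply it to a fixed target and whitened inputs. The MAE case of Theorem~\ref{thm:ode} is essentially their calculation. We observe that it also handles a moving target, because under item 3 of Assumption~\ref{ass} the target and the prediction have the same left orthogonal factor. The route through balancedness and the end-to-end matrix, taken in \cite{littwin}, goes back to Arora et al.\ \cite{arora}. It applies to every balanced initialization, which is more generality than this theorem needs. The effect of depth on incremental learning with fixed targets is studied in \cite{gissin}.

\section{Limitations}

We keep the setting of \cite{littwin}: linear networks, population gradient flow, diagonal covariances and an aligned orthogonal initialization. We do not revisit their experiments or their generative examples. Our expansions hold at fixed depth and fixed data. Their leading terms do not involve $\rho$, so of two fixed features with different covariances, both objectives learn the one with larger $\lambda$ first once $\epsilon$ is small enough. At a given $\epsilon$, the order should be read from the exact formula \eqref{eq:clock}.

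\section{Discussion and Future Work}

In this model, the difference between JEPA and MAE comes down to the number of trainable layers that produce the target. Each such layer contributes one factor of the gain to the term that drives learning. One factor is enough to make the delay caused by a small regression coefficient diverge, and two make it polynomial. It would be useful to know whether Corollary~\ref{cor:k} persists for unaligned initializations, where the features interact, and whether its trend is visible in nonlinear models trained on hidden-layer targets.

\appendix

\section{Proofs}

Throughout the appendices, $\delta=\epsilon^{1/L}$. Sections~\ref{app:ode} and~\ref{app:time} contain the entire proof of the main result.

\subsection{ODE equivalence: proofs of Theorem~\ref{thm:ode} and Corollary~\ref{cor:fixed}}\label{app:ode}

\begin{proof}[Proof of Theorem~\ref{thm:ode}]
Let $u_i$ solve
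\begin{equation}\label{eq:u}
L\dot u_i=\lambda_iu_i^{L+k}-\sigma_i^2u_i^{2L+1},\qquad u_i(0)=\delta .
\end{equation}
The right side is positive on $(0,\rho_i^{1/q})$ and negative on $(\rho_i^{1/q},\infty)$. Hence $u_i$ exists for all $t\ge0$, stays positive and tends monotonically to $\rho_i^{1/q}$.

Put $D(t)=\operatorname{diag}(u_1(t),\dots,u_d(t))$, $Q_0=I$ and $Q_a=U^a\cdots U^1$. We claim that the solution of \eqref{eq:flow} is
\[
W^a(t)=Q_a\,D(t)\,Q_{a-1}^\top,\qquad 1\le a\le L+1 .
\]
At $t=0$ this equals $\delta U^a$, as required. Products of these matrices telescope to $W^{b:a}=Q_bD^{b-a+1}Q_{a-1}^\top$, so the right side of \eqref{eq:flow} is
\begin{equation}\label{eq:field}
Q_a\,D^{L+1-a}\big(SD^k\Syx-D^{L+1}\Sxx\big)D^{a-1}\,Q_{a-1}^\top,
\qquad\text{where } S=Q_{L+1}^\top Q_k .
\end{equation}
Item 3 of Assumption~\ref{ass} says that $Q_{L+1}=Q_k$, that is, $S=I$. Diagonal matrices commute, so \eqref{eq:field} equals
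\[
Q_a\big(D^{L+k}\Syx-D^{2L+1}\Sxx\big)Q_{a-1}^\top=Q_a\,(L\dot D)\,Q_{a-1}^\top=L\dot W^a .
\]
The vector field in \eqref{eq:flow} is polynomial, so solutions are unique and the claim follows.

Therefore $\bar W=Q_LD^L$ and $\bar w_i=u_i^L$. Multiplying \eqref{eq:u} by $u_i^{L-1}$ gives \eqref{eq:ode}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:fixed}]
We have just seen that $\bar w=u^L\to\rho^{L/q}$. The field $\lambda w^{2-\zeta}-\sigma^2w^3$ is smooth in $(w,\zeta)$ for $w>0$. It is the MAE field at $\zeta=1/L$ and the depth-one JEPA field at $\zeta=0$. The second claim follows from continuous dependence on $\zeta$.
\end{proof}

\subsection{Critical times: proofs of Theorems~\ref{thm:dyn} and~\ref{thm:time}}\label{app:time}

\begin{proof}[Proof of Theorem~\ref{thm:dyn}]
Apart from finitely many terms, \eqref{eq:F} is a power series with radius of convergence $1$. Differentiating termwise gives a geometric series:
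\begin{equation}\label{eq:Fprime}
F'(z)=\sum_{j\ge0}z^{\,jq-N-1}=\frac1{z^{N+1}(1-z^q)} .
\end{equation}
This is positive and is not integrable at either end of $(0,1)$, which proves the first claim. In the variable $z=u/r=\bar w^{1/L}/r\in(0,1)$, equation \eqref{eq:u} reads $L\dot z=\lambda r^Nz^{N+1}(1-z^q)$. Hence $\frac{d}{dt}F(z)=\lambda r^N/L$, which integrates to \eqref{eq:clock}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:time}]
By \eqref{eq:clock},
\begin{equation}\label{eq:split}
t^*=C_p-\frac{L}{\lambda r^N}\,F(\delta/r),
\end{equation}
and the last term does not involve $p$. As $z\to0$, the definition \eqref{eq:F} reads
\[
\begin{array}{lll}
\text{JEPA:} & (N,q)=(2L-1,\,1), & -F(z)=\sum_{n=1}^{2L-1}z^{-n}/n+\log(1/z)+O(z),\\[5pt]
\text{MAE, }L>1\text{:} & (N,q)=(L-1,\,L+1), & -F(z)=z^{-(L-1)}/(L-1)+O(z^2),\\[5pt]
\text{MAE, }L=1\text{:} & (N,q)=(0,\,2), & -F(z)=\log(1/z)+O(z^2).
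\end{array}
\]
Substituting $z=\delta/r$ and $r=\rho^{1/q}$ gives \eqref{eq:tj}, \eqref{eq:tm} and \eqref{eq:tm1}.
\end{proof}

\subsection{Proofs of Corollaries~\ref{cor:ratio} and~\ref{cor:k}}

\begin{proof}[Proof of Corollary~\ref{cor:ratio}]
Divide each critical time by its leading term $L\delta^{-N}/(\lambda N)$, which is the same for $\rho$ and $\rho'$.

For JEPA we have $N=2L-1\ge3$, and \eqref{eq:tj} becomes
\[
1+c_1\frac{\delta}{\rho}+c_2\frac{\delta^2}{\rho^2}+o(\delta^2),
\qquad c_1=\frac N{N-1},\quad c_2=\frac N{N-2}.
\]
The quotient of this expression at $\rho$ and at $\rho'$ is
\[
1+c_1\Delta_\rho\,\delta+\Delta_\rho\Big(\frac{c_2}{\rho}+\frac{c_2-c_1^2}{\rho'}\Big)\delta^2+o(\delta^2).
\]
Since $(N-1)^2>N(N-2)$, we have $c_2>c_1^2$. So the coefficient of $\delta^2$ is positive.

For MAE we have $N=L-1\ge1$, and \eqref{eq:tm} becomes $1+NF(p^{1/L})\rho^{-N/q}\delta^N+o(\delta^N)$. The quotient is
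\[
1+NF(p^{1/L})\big(\rho^{-N/q}-(\rho')^{-N/q}\big)\delta^N+o(\delta^N),
\]
and the coefficient of $\delta^N$ vanishes exactly when $p=p_0$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:k}]
Since $r^q=\rho$, term $j$ of the series \eqref{eq:F} contributes to \eqref{eq:split} the amount
\[
\frac{L}{\lambda\rho^{j}}\cdot\frac{\delta^{\,jq-N}}{N-jq}\quad\text{if }jq\ne N,
\qquad\qquad
\frac{L}{\lambda\rho^{j}}\,\log\frac r\delta\quad\text{if }jq=N .
\]
In $t^*(\rho)-t^*(\rho')$, the constants $C_p$ and the terms with $j=0$ contribute $O(1)$. The term with $j=1$ has exponent $q-N=2-2k$. If $k=0$, the sum over $j\ge1$ tends to $0$. If $k\ge1$, the term with $j=1$ diverges and dominates the sum over $j\ge2$. Taking its difference at $\rho$ and $\rho'$ gives the stated asymptotics.
\end{proof}

\section{Correspondence with the Original Statements}\label{app:match}

The proofs above do not use this appendix. Here we check that our statements contain those of \cite{littwin} wherever the latter are correct.

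\paragraph{The initialization condition is necessary.} Assume only items 1 and 2 of Assumption~\ref{ass}. Formula \eqref{eq:field} is still valid at $t=0$, where $D=\delta I$. It gives
\[
L\dot W^a(0)=Q_aMQ_{a-1}^\top,\qquad M=\delta^{L+k}S\Syx-\delta^{2L+1}\Sxx .
\]
By the product rule, $\dot{\bar W}(0)=\delta^{L-1}Q_LM$. Since $\bar W(0)=\epsilon Q_L$, we obtain
\[
\dot{\bar w}_i(0)=\delta^{L-1}M_{ii}=S_{ii}\,\lambda_i\,\epsilon^{2+\frac{k-1}L}-\sigma_i^2\epsilon^3 .
\]
This agrees with \eqref{eq:ode} for every $i$ only if every $S_{ii}$ equals $1$. As $S$ is orthogonal, that forces $S=I$, which is item 3. In particular, ODE equivalence fails if the diagonal matrix in the assumption of \cite{littwin} has an entry $-1$.

\paragraph{Implicit solutions.} For JEPA, the positive powers in \eqref{eq:F} sum to $-\log(1-z)$. With $\psi=\bar w^{1/L}/\rho$, equation \eqref{eq:clock} becomes
\[
\log\frac{\psi}{1-\psi}=\frac\lambda L\rho^{2L-1}t+\sum_{n=1}^{2L-1}\frac1{n\psi^n}+F(\delta/\rho).
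\]
Applying the logistic function to both sides gives the JEPA dynamics theorem of \cite{littwin}. For MAE with $L>1$, put $\psi=z^{L-1}$ in \eqref{eq:F} to get
\[
F(z)=\frac{1}{(L+1)\psi}\sum_{j\ge0}\frac{\psi^{\,j\frac{L+1}{L-1}}}{j+\frac{1-L}{1+L}} .
\]
The sum is by definition the Lerch transcendent $\Phi\big(\psi^{\frac{L+1}{L-1}},1,\frac{1-L}{1+L}\big)$, so \eqref{eq:clock} is also their MAE dynamics theorem.

\paragraph{Thresholds.} Let $N\ge1$. Besides fixed $p$, the conditions in \cite{littwin} allow $p=\Theta(\epsilon^\gamma)$ with $0<\gamma<1$, and $1-p=\Theta(\exp(-\epsilon^{-\beta}))$ with $0<\beta<N/L$. Theorem~\ref{thm:time} covers these thresholds, because its remainders do not depend on $p$. By \eqref{eq:Fprime} and l'H\^opital's rule,
\[
F(z)\sim-\frac{z^{-N}}{N}\quad(z\to0),\qquad\qquad F(z)\sim\frac1q\log\frac1{1-z}\quad(z\to1).
\]
Hence $C_p=\Theta(\epsilon^{-\gamma N/L})$ in the first regime and $C_p=\Theta(\epsilon^{-\beta})$ in the second. In both it is negligible against the leading term, of order $\epsilon^{-N/L}$, as \cite{littwin} asserts. It is nevertheless larger than the remainders $\Theta(\log\epsilon)$ and $\Theta(1)$ stated there, so it has to be displayed. Finally, at the fixed threshold $p=p_0$, equation \eqref{eq:tm} shows that the MAE remainder tends to $0$. The lower bound implicit in $\Theta(1)$ therefore fails at that one value.

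\end{document}
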